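# Social Interactions in Finite Matching Markets with Sparse or Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies peer effects in groups formed by a stable matching. Sheng and Sun (2025) established $\sqrt n$ asymptotic normality of a selection-corrected sieve OLS estimator, assuming that groups form at the cutoffs of a limiting market and that the network is dense and weakly dependent. We let the groups come from the finite market itself and let the network have any density. We give a closed-form estimator that is $\sqrt n$-consistent under the OLS rank condition, with no restriction on the dependence among links. It is asymptotically normal if replacing $O(\sqrt n)$ individuals rewires a vanishing share of the network. We also show that sieve OLS remains valid in finite markets when degrees grow faster than $\sqrt n$, after a possible adjustment to its variance.

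## 1 Introduction

Students meet their peers in schools that they chose and that chose them. Correlated outcomes among schoolmates may therefore reflect admission rather than influence (Manski, 1993; Brock and Durlauf, 2001). Sheng and Sun (2025) addressed this problem by modeling admission as a two-sided matching. They derived the resulting selection bias and proved that a sieve OLS estimator of the social effects is $\sqrt n$-consistent and asymptotically normal (their Theorems 5.1 and 5.2).

Their result rests on two restrictions, both of which they left as open problems. First, their Assumption 3 requires groups to form at the deterministic cutoffs of an infinite market, which makes memberships independent. In an actual market the cutoffs adjust to fill the seats, and they miss their limit by an amount of the same order as the sampling error. Second, their Assumption 9 requires every peer weight to be of order $1/n$ and limits the dependence among links. This excludes classrooms of bounded size and sparse friendship networks. We relax both restrictions, in three steps.

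First, we describe the joint distribution of the outcome errors in a finite market. After changing only $O_p(\log n)$ of them, the errors are exactly independent given the matching, and their means are given by the selection function at the *realized* cutoffs. The stable matching need not be unique.

Second, we resolve simultaneity without assuming that instruments are relevant. From the resolvent of the network we build a quadratic moment whose slope has a known sign. The sign is the same for every nonnegative network, directed or not, for every pattern of heteroskedasticity, and for positive and negative endogenous effects. The estimator is then a designated root of one quadratic equation.

Third, we derive the asymptotic distribution by conditioning on the network. Root-$n$ consistency and conservative inference require no limit on the dependence among links, so they cover strategic link formation. Normality requires a mild stability condition, which we verify for group averages, classrooms, and dyadic networks of any density. The randomness of the cutoffs affects the limit only through the first-step variance.

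Our work is related to the literature on inference from a single market. Azevedo and Leshno (2016) and Agarwal and Somaini (2018) studied the convergence of cutoffs, and our Lemma S.1 follows their approach. Chen (2021) and Munro (2025) accounted for random cutoffs in estimating treatment effects, and Schwartz and Song (2022) proved a law of large numbers for stable matchings. These results concern averages of individual-level terms. Our statistics weight the errors by a network that may depend on the entire matching, which is why we need their joint distribution.

Our work also builds on spatial econometrics. We borrow zero-diagonal quadratic moments from Lin and Lee (2010) and Kelejian and Prucha (2010), root estimation from Jin and Lee (2012), and series instruments from Kelejian, Prucha and Yuzefovich (2004). Su (2012) allowed a nonparametric component, Bao, Liu and Yang (2020) recentered OLS for networks of any density, and Lee, Yang and Yu (2023) allowed unbounded column sums. For general networks, this literature usually takes the identifying power of the moments as a hypothesis. Zeng (2026) verified it for leave-one-out group means under conditional random assignment. To our knowledge, Proposition 4.1 gives the first heteroskedasticity-robust moment whose slope is signed on all nonnegative networks.

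Like Sheng and Sun, we keep the number of groups fixed, although the number of classrooms inside them may grow. We add regularity conditions on the market and somewhat stronger conditions on the sieve, and we point these out where they appear.

Section 2 sets up the model, and Section 3 treats selection bias in a finite market. Section 4 discusses identification, Section 5 presents the estimator and the main theorems, and Section 6 concludes. Proofs and examples are in the Supplemental Appendix.

## 2 Model

### 2.1 Social Interactions

There are $n$ individuals and a fixed set of groups $\mathcal G=\{1,\dots,G\}$. Individual $i$ joins group $g_i$, and the stacked outcomes satisfy
$$y=wy\,\gamma_1+wx\,\gamma_2+x\gamma_3+\epsilon=X\gamma_0+\epsilon. \tag{2.1}$$
Here $w$ is the $n\times n$ adjacency matrix, and $X=(X_1,X_2)$ has $d_X$ columns, with $X_1=wy$ and $X_2=(wx,x)$. Throughout, $\max_i\sum_j|w_{ij}|\le1$ and $|\gamma_1|<r$ for a known constant $r<1$. We write $Q(t)=w(I-tw)^{-1}$ and $Q=Q(\gamma_1)$.

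The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute entries. The projection on the columns of a matrix $Z$ is $P_Z$, and $M_Z=I-P_Z$. The $j$th unit vector is $e_j$.

### 2.2 Group Formation

**Utility.** The utility of $i$ in group $g$ and the qualification of $i$ for that group are
$$u_{ig}=z_i'\delta^u_g+\xi_{ig},\qquad v_{ig}=z_i'\delta_g^v+\eta_{ig}.$$
Let $\delta_0$ collect the coefficients, and let $\omega_i=(\epsilon_i,\xi_i,\eta_i)$ collect the unobservables. Group $g$ has capacity $n_g$.

**Equilibrium.** Facing cutoffs $p$, individual $i$ chooses
$$g_i(p)=\arg\max_{g:\,v_{ig}\ge p_g}u_{ig}.$$
The cutoff of a full group is the lowest qualification among its members, and that of any other group is $-\infty$. A stable matching exists, and a matching is stable if and only if it assigns everyone to their choice at its cutoffs (Azevedo and Leshno, 2016). The observed groups are a stable matching of the $n$ individuals. We call $\psi=(x_i,z_i,g_i)_{i\le n}$ the profile.

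## 3 Selection Bias

We maintain the following assumptions.

**Assumption 1.** Conditional on $\psi$, the matrix $w$ is independent of $(\omega_i)_{i\le n}$.

**Assumption 2.** (i) The vectors $(x_i,z_i,\omega_i)$ are i.i.d. (ii) $(x_i,z_i)$ has compact support and is independent of $\omega_i$. (iii) $\omega_i$ has a density, each $\eta_{ig}$ has a bounded density, and $\mathbb E\epsilon_i^8<\infty$.

Partition $\mathcal G$ into selective groups $\mathcal G_1$ and a nonempty remainder $\mathcal G_0$. For $p\in\mathbb R^{\mathcal G_1}$, set the other cutoffs to $-\infty$ and define
$$\chi_g(z,p)=\Pr(g_i(p)=g\mid z_i=z),\qquad D_g(p)=\mathbb E\chi_g(z_i,p),\qquad D=(D_g)_{g\in\mathcal G_1}.$$

**Assumption 3 (Market).** The capacities satisfy $n_g/n=s_g+o(n^{-1/2})$, and there is a $p^*$ with the following properties. (i) $D_g(p^*)=s_g$ on $\mathcal G_1$ and $D_g(p^*)<s_g$ on $\mathcal G_0$. (ii) For $p$ near $p^*$, each $\chi_g$ is positive, and $\chi_g$ and $\partial\chi_g/\partial p$ are continuous in $(z,p)$. (iii) $\dot D=\partial D(p^*)/\partial p'$ is nonsingular.

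Call an individual *pivotal* if their group is not the same in all stable matchings.

**Assumption 4 (Equilibrium selection).** The observed matching is a measurable function of $(x,z)$, the list of stable matchings and their cutoffs, the $\omega_i$ of the pivotal individuals, and an independent randomization device.

Sheng and Sun require $w$ to be conditionally independent of $\epsilon$ only. That is observationally equivalent to Assumption 1, because redrawing $w$ from its law given $\psi$ preserves the law of $(\psi,w,\epsilon)$.

Assumptions 3 and 4 replace their requirement that groups form at $p^*$. Assumption 3 is a local regularity condition on demand. Assumption 4 allows deferred acceptance with either side proposing, a uniformly drawn stable matching, or the stable matching with the highest total utility. The researcher need not know the rule.

### 3.1 Finite-Market Approximation

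By Lemma S.1, with probability approaching one the full groups are those in $\mathcal G_1$ and their cutoffs $p_n$ lie in a small cube $\mathcal U$ centered at $p^*$. Outside this event we set $p_n=p^*$. Let $\mathcal F$ be the $\sigma$-field generated by $(\psi,w,p_n)$. For nonrandom $p$, let $F(\cdot\mid z,g,p)$ be the law of $\epsilon_i$ given $z_i=z$ and $g_i(p)=g$.

**Proposition 3.1 (Coupling).** *Under Assumptions 1–4, there is a vector $\epsilon^\circ$ on an extension of the probability space such that:*

*(i) conditional on $\mathcal F$, the $\epsilon_i^\circ$ are independent with laws $F(\cdot\mid z_i,g_i,p_n)$;*

*(ii) $\#\{i:\epsilon_i\ne\epsilon_i^\circ\}=O_p(\log n)$.*

Order $\sqrt n$ individuals would change groups if $p_n$ were replaced by $p^*$, and that is too many to ignore. The cutoffs of different stable matchings, however, lie within $O(\log n/n)$ of one another. Once we know everyone's choice near $p_n$, the equilibrium carries further information only about the few individuals in this narrow window.

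### 3.2 The Selection Function

**Assumption 5 (Index representation).** There are a known map $\pi$ and an unknown function $\lambda$ such that $F(\cdot\mid z,g,p)$ has mean $\lambda_\theta(z,g)\equiv\lambda(\pi(z,g,\theta))$ at $\theta=(\delta_0,p)$, for all $p\in\mathcal U$.

Sheng and Sun (2025, Section 3.2) derived this representation from exchangeability, with $\pi$ consisting of symmetric functions of the preference and qualification indices. We use only its conclusion.

Put $\theta_0=(\delta_0,p^*)$ and $\theta_n=(\delta_0,p_n)$, and let $\boldsymbol\lambda$ stack $\lambda_{\theta_n}(z_i,g_i)$. Proposition 3.1 gives
$$\epsilon=\boldsymbol\lambda+\nu+\rho,\qquad \nu=\epsilon^\circ-\boldsymbol\lambda,\qquad\rho=\epsilon-\epsilon^\circ. \tag{3.1}$$
Conditional on $\mathcal F$, the $\nu_i$ are independent with mean zero and covariance matrix $\Sigma=\operatorname{diag}(\sigma_i^2)$. Selection generally makes them heteroskedastic, even though the $\epsilon_i$ are i.i.d.

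## 4 Identification

Let $\hat\theta$ be a first-step estimator, and let $b_\theta(z,g)=b^K(\pi(z,g,\theta))$ be a vector of $K$ basis functions. Let $B$ have rows $b_{\hat\theta}(z_i,g_i)'$. Our only rank condition is the sample form of Sheng and Sun's Assumption 5.

**Assumption 6 (Rank).** $(X'M_BX/n)^{-1}=O_p(1)$.

### 4.1 The reflection problem

By (2.1) and (3.1),
$$X_1=\mu+Q\nu+Q\rho,\qquad \mu=Q(wx\gamma_2+x\gamma_3+\boldsymbol\lambda). \tag{4.1}$$
In a dense network $Q\nu$ averages out, so Assumption 6 implies that $\bar X=(\mu,X_2)$ has full rank after partialling out $B$. In a sparse network, Assumption 6 may hold only because of the endogenous term $Q\nu$. Instruments of the kind used by Bramoullé, Djebbari and Fortin (2009) may then be irrelevant, and identification must come from covariances, as in Graham (2008).

If $A$ is symmetric with zero diagonal, then $\nu'A\nu$ has conditional mean zero whatever $\Sigma$ is. The corresponding moment is quadratic in $\gamma_1$, with slope proportional to $-\sum_j(AQ)_{jj}\sigma_j^2$. A quadratic has at most one root at which it decreases. We therefore seek an $A$ that makes every $(AQ)_{jj}$ nonnegative without knowledge of $\gamma_1$. The usual choice $w+w'$ does not do this.

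**Example 4.1.** Suppose that $m$ individuals put weight $1/4$ on $j$ and $3/4$ on $l$, that $l$ puts weight one on $j$, and that $j$ has no peers. At $\gamma_1=-2/3$ we have $((w+w')Q)_{jj}=1-m/16$, which is negative for $m>16$.

Let $|w|$ be the matrix of absolute weights, and define
$$R=(I-r|w|)^{-1},\qquad k_j=\sum_iR_{ij},\qquad a_l=\Big(\sum_jR_{lj}k_j\Big)^{-1}.$$
The number $k_j\ge1$ is the centrality of $j$ in the sense of Katz (1953), and $0<a_l\le1$. We write $\bar k=\max_jk_j$. Our matrix is
$$A_{ij}=\sum_la_lR_{li}R_{lj}\quad(i\ne j),\qquad A_{ii}=0. \tag{4.2}$$

**Proposition 4.1 (Signed slope).** *(i) $\|A\|_{\rm op}\le1$ and $\|A\|\le2\|w\|$.*

*(ii) If $w\ge0$ entrywise, then for every $|t|<r$ and every $j$,*
$$(AQ(t))_{jj}\ \ge\ \frac{r-|t|}{2}\sum_{i\ne j}a_iw_{ij}^2 .$$

Part (ii) makes the quadratic moment informative when the network is sparse. Part (i) makes it negligible when the network is dense.

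## 5 Estimation

Let $Z=(X_2,B)$ and $H=(Z,wZ,\dots,w^LZ)$, where $L$ is the smallest integer with $r^L\le n^{-1/2}$. Put $\Pi=P_H-P_B$ and $A_H=M_HAM_H$. The normal equations of sieve OLS can be written as
$$X'\Pi(y-X\gamma)+e_1X_1'M_H(y-X\gamma)=0.$$
Simultaneity biases the second term. We replace that term and solve
$$m(\gamma)\equiv X'\Pi(y-X\gamma)+\tfrac12e_1(y-X\gamma)'A_H(y-X\gamma)=0. \tag{5.1}$$

If the first coordinate of $\gamma$ is $t$, the remaining equations set the other coordinates to the coefficients on $X_2$ in the regression of $y-tX_1$ on $Z$. The first equation then becomes
$$\Psi(t)\equiv X_1'(P_H-P_Z)(y-tX_1)+\tfrac12(y-tX_1)'A_H(y-tX_1)=0. \tag{5.2}$$
We define $\hat\gamma_1$ as the root of this quadratic at which $\Psi'<0$, or zero if there is none. The regression gives the rest of $\hat\gamma$.

Write $g_i^*=g_i(p^*)$. We impose the following additional assumptions.

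**Assumption 7 (Group formation parameters).** The estimator $\hat\theta\in\mathbb R^{d_\theta}$ is a function of $\psi$, and $\hat\theta-\theta_0=n^{-1}\sum_i\phi(z_i,g_i)+o_p(n^{-1/2})$, where $\phi(z_i,g_i^*)$ has mean zero and finite variance.

**Assumption 8 (Sieve).** The following hold uniformly over $(z,g)$ and over $\theta$ in a ball around $\theta_0$.

(i) $\lambda_\theta$ and $\partial\lambda_\theta/\partial\theta$ are continuous in $(z,\theta)$.

(ii) $\mathbb E[b_{\theta_0}(z_i,g_i^*)b_{\theta_0}(z_i,g_i^*)']=I_K$, $\|b_\theta\|\le\varrho_0$, and $\|\partial b_\theta/\partial\theta'\|\le\varrho_1$, where
$$\varrho_0^4/n\to0,\qquad\varrho_1^2K/n\to0,\qquad\bar kK^2\log^2n/n\to_p0.$$

(iii) For some $\beta\in\mathbb R^K$, the error $\alpha_\theta=\lambda_\theta-b_\theta'\beta$ is $O(\sqrt{K/n})$ and $\partial\alpha_\theta/\partial\theta\to0$. The vector $\alpha$ that stacks $\alpha_{\hat\theta}(z_i,g_i)$ satisfies $\bar X'M_B\alpha=o_p(\sqrt n)$.

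**Assumption 9 (Adjacency matrix).** (i) $n^{-1}\sum_jk_j^q=O_p(1)$ for some $q>2$. (ii) Either (a) $w\ge0$ and $w_{ii}\le\max_{j\ne i}w_{ij}$ for all $i$, or (b) $\|w\|^2=o_p(n)$.

Let $\dot\Lambda$ have rows $\partial\lambda_{\theta_0}(z_i,g_i)/\partial\theta'$, and define
$$J_n=\frac{\bar X'M_B\bar X+\operatorname{tr}(AQ\Sigma)e_1e_1'}{n},\qquad V_n=\frac{\bar X'M_B\Sigma M_B\bar X+\frac12\operatorname{tr}(A\Sigma A\Sigma)e_1e_1'}{n},\qquad\Gamma_n=\frac{\bar X'M_B\dot\Lambda}{n}.$$
Let $\ell_i=(1\{g_i^*=g\})_{g\in\mathcal G_1}$, and let $\dot\Phi$ be the derivative of $\mathbb E\phi(z_i,g_i(p))$ at $p^*$. Define
$$\phi_i^\dagger=\phi(z_i,g_i^*)+\left[\begin{pmatrix}0\\I\end{pmatrix}-\dot\Phi\right]\dot D^{-1}(\ell_i-D(p^*)),\qquad V_\theta=\mathbb E[\phi_i^\dagger\phi_i^{\dagger\prime}]. \tag{5.3}$$

For inference, regress $y-X\hat\gamma$ on $B$ to obtain coefficients $\hat\beta$ and residuals $\hat\nu$. Let $\hat\Sigma=\operatorname{diag}(\hat\nu_i^2)$, let $\hat\Lambda$ have rows $\hat\beta'\partial b_{\hat\theta}(z_i,g_i)/\partial\theta'$, and set
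$$\hat J=\frac{X'\Pi X+(X_1'A_H\hat\nu)e_1e_1'}{n},\qquad\hat V=\frac{X'\Pi\hat\Sigma\Pi X+\frac12\operatorname{tr}(A\hat\Sigma A\hat\Sigma)e_1e_1'}{n},\qquad\hat\Gamma=\frac{X'\Pi\hat\Lambda}{n}.$$
Let $\hat\Omega=\hat V+\hat\Gamma\hat V_\theta\hat\Gamma'$, where $\hat V_\theta$ is any consistent estimator of $V_\theta$. The last assumption is needed only for normality.

**Assumption 10 (Network stability).** One of the following holds.

(a) $(J_n,V_n,\Gamma_n)$ differs from a nonrandom sequence by $o_p(1)$.

(b) There are sets $\mathcal S_n$ with $\Pr(\psi\in\mathcal S_n)\to1$ and the following property. For each $M$, uniformly over pairs of profiles in $\mathcal S_n$ that differ in at most $M\sqrt n$ individuals, the two conditional laws of the network can be coupled so that $\mathbb E\|w-\tilde w\|_1=o(n)$.

**Theorem 5.1 (Root-$n$ consistency of $\hat\gamma$).** *Under Assumptions 1–9, $\hat\gamma-\gamma_0=O_p(n^{-1/2})$. Moreover, for every $t>0$,*
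$$\limsup_{n\to\infty}\Pr\big(n(\hat\gamma-\gamma_0)'\hat J\hat\Omega^{-1}\hat J(\hat\gamma-\gamma_0)\ge t\big)\le\Pr(\chi^2_{d_X+d_\theta}\ge t).$$

**Theorem 5.2 (Asymptotic distribution of $\hat\gamma$).** *Under Assumptions 1–10,*
$$\sqrt n\,\hat\Omega^{-1/2}\hat J(\hat\gamma-\gamma_0)\to_dN(0,I_{d_X}),$$
*and $t$-ratios based on $\hat J^{-1}\hat\Omega\hat J^{-1}/n$ are asymptotically standard normal.*

**Theorem 5.3 (Sieve OLS).** *Let $\hat\gamma^{\rm ols}=(X'M_BX)^{-1}X'M_By$. Under Assumptions 1–9,*
$$\hat\gamma^{\rm ols}-\gamma_0=\operatorname{tr}(Q\Sigma)(X'M_BX)^{-1}e_1+O_p(n^{-1/2}).$$
*If in addition $\|w\|_\infty=o_p(n^{-1/2})$, then $\hat\gamma^{\rm ols}-\hat\gamma=o_p(n^{-1/2})$.*

Assumption 9 limits the concentration of influence but not the density of links. Sheng and Sun's density condition implies $\|w\|_\infty=O_p(1/n)$. It therefore gives $\bar k=O_p(1)$, Assumption 9, and the last hypothesis of Theorem 5.3. In their setting the two estimators are asymptotically equivalent, so Theorem 5.2 extends their limit theorem to the finite market.

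Theorem 5.3 also carries over to endogenous groups the $\sqrt n$ degree threshold that Lee (2002) found for OLS; see also Wang and Jadbabaie (2025). With leave-one-out means in classes of fixed size $m$,
$$Q_{ii}=\frac{\gamma_1}{(1-\gamma_1)(m-1+\gamma_1)}.$$
Sieve OLS is then inconsistent whenever $\gamma_1\ne0$, while $\hat\gamma$ is $\sqrt n$-consistent.

Equation (5.3) is the entire first-order effect of random cutoffs. The first step must be judged against $\theta_n$ rather than $\theta_0$. Suppose it solves smooth moment conditions that hold at every cutoff vector, as the unconstrained likelihood score does. Differentiating those conditions in $p$ shows that the bracket in (5.3) vanishes, so the usual first-step variance is correct. Other estimators need the adjustment.

**Example 5.1.** Suppose that $\delta_0$ is known, only group 1 is selective, and $\hat p$ solves $\sum_i\chi_1(z_i,\hat p)=n_1$. Write $\chi_i=\chi_1(z_i,p^*)$. Then $\phi=-(\chi_i-s_1)/\dot D$ and $\dot\Phi=0$, so $\phi_i^\dagger=(\ell_i-\chi_i)/\dot D$. The limiting approximation gives the first-step variance $\operatorname{Var}(\chi_i)/\dot D^2$. The correct value is $\mathbb E[\chi_i(1-\chi_i)]/\dot D^2$.

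Assumption 8 is of the type used for two-step series estimators (Newey, 2009). Its growth conditions are somewhat stronger than Sheng and Sun's. Part (iii) is an undersmoothing condition, and its last requirement is automatic if $\alpha_\theta=o(n^{-1/2})$. They state no such condition, but either estimator needs one, because $\bar X'M_B\alpha$ enters its expansion additively.

Assumption 10(a) is a law of large numbers of the kind that their dependence conditions deliver. Assumption 10(b) is a primitive alternative, which we verify in Appendix S.B.

## 6 Conclusion

Selection-corrected inference on peer effects requires neither an infinite market nor a dense network. In a finite stable matching, all but $O_p(\log n)$ outcome errors behave as independent draws selected at the realized cutoffs. A quadratic moment with a signed slope then gives a closed-form $\sqrt n$-consistent estimator under the OLS rank condition.

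In sparse networks the method relies on the model's independence of errors, so common classroom shocks would require further work. A growing number of selective groups, and equilibrium selection based on the unobservables of nonpivotal individuals, also remain open.

---

# Supplemental Appendix

## S.A Proofs

**Notation.** The positive constants $c$ and $C$ may change from line to line. Let $N_g(p)=\#\{i:g_i(p)=g\}$ and $N=(N_g)_{g\in\mathcal G_1}$. Let $w_i$ be the $i$th row of $w$, and let $h_i'$ be the $i$th row of $M_B\bar X$. Put
$$\Delta=\boldsymbol\lambda-B\beta,\qquad\zeta_n=\sqrt n(\hat\theta-\theta_n),\qquad\kappa_n=(K+n^{1/4})\log n,$$
$$\Xi_n=(J_n,V_n,\Gamma_n),\qquad S_n=n^{-1/2}\big(\bar X'M_B\nu+\tfrac12e_1\nu'A\nu\big).$$
Since $A$ has zero diagonal, $S_n$ has conditional mean zero and conditional variance $V_n$.

### S.A.1 Proofs in Sections 3 and 4

**Proof of Proposition 3.1.** Take $\mathcal U$ small enough that $\chi_g\ge c$ and $\|D(p)-D(p')\|\ge c\|p-p'\|$ on it. Let $\mathcal E$ be the finite set of $p\in\mathcal U$ that are cutoffs of stable matchings. Thus $p\in\mathcal E$ if and only if the choices $g_i(p)$ leave each group in $\mathcal G_0$ below capacity and fill each $g\in\mathcal G_1$ exactly, with lowest qualification $p_g$.

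*Step 1: the set $\mathcal E$ is small.* Each $v_{ig}$ has a bounded density given $z_i$, so $\Pr(g_i(p)\ne g_i(p'))\le C\|p-p'\|$. Place a grid of mesh $1/n$ on $\mathcal U$. Bernstein's inequality and a union bound over polynomially many events give an event $E_1$, with $\Pr(E_1^c)\le n^{-G-1}$, on which the following hold.

(a) For each $g\in\mathcal G_1$, every interval of length $\log n/n$ in the $g$th side of $\mathcal U$ contains at most $C\log n$ of the $v_{ig}$.

(b) For all grid points $p$ and $p'$,
$$\|N(p)-N(p')-n(D(p)-D(p'))\|\le C\big(\sqrt{n\|p-p'\|\log n}+\log n\big).$$

All points of $\mathcal E$ have the same value of $N$. By (a), the grid points $p,p'$ nearest to two of them satisfy $\|N(p)-N(p')\|\le C\log n$. By (b),
$$cn\|p-p'\|\le C\big(\sqrt{n\|p-p'\|\log n}+\log n\big).$$
Hence on $E_1$ the diameter of $\mathcal E$ is at most $d_n=C_0\log n/n$, for a constant $C_0$.

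*Step 2: localization.* Tile $\mathbb R^{\mathcal G_1}$ by half-open cubes $T$ of side $d_n$, and let $T^+$ be the concentric closed cube of side $3d_n$. Keep the tiles with $T^+\subset\mathcal U$. For large $n$ there are at most $n^G$ of them. Let $E_T$ be the event that $\mathcal E\cap T^+$ is nonempty and its lexicographically smallest point lies in $T$.

On $E_1$, the event $E_T$ implies $\mathcal E\subset T^+$, so at most one $E_T$ occurs. Let $E_2\subset E_1$ be the event that, in addition, every stable matching has its cutoffs in the cube concentric with $\mathcal U$ and half its size. On $E_2$ exactly one $E_T$ occurs, and $\Pr(E_2)\to1$ by Lemma S.1. Therefore
$$\sum_T\Pr(E_T\setminus E_2)\le\Pr(E_2^c)+n^G\Pr(E_1^c)\to0. \tag{S.1}$$

*Step 3: a fixed tile.* Call $i$ *exposed* if, for some $g\in\mathcal G_1$, the qualification $v_{ig}$ lies in the $g$th side of $T^+$. An unexposed individual makes the same choice at all $p\in T^+$.

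Let $\mathcal H_T$ be generated by $(x,z)$, the randomization device, the identities and the $\omega_i$ of the exposed individuals, and the choices of the unexposed individuals. Apart from the device, this information is recorded separately for each individual. Conditional on $\mathcal H_T$, the $\omega_i$ of the unexposed are therefore independent. Each has its original law conditioned on being unexposed and making the recorded choice, given $z_i$.

The $\sigma$-field $\mathcal H_T$ determines all choices at every $p\in T^+$, and anyone with $v_{ig}=p_g$ is exposed. It thus determines $\mathcal E\cap T^+$, the associated matchings, and $E_T$.

On $E_T$, apply the rule of Assumption 4 to this local list of matchings, taking the first entry if the rule is undefined there. Everyone who is pivotal for the list is exposed. Hence the resulting profile and cutoffs, $O^T=(x,z,g^T,p^T)$, are $\mathcal H_T$-measurable. On $E_T\cap E_2$ they equal $O=(\psi,p_n)$.

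On $E_T$, construct $\epsilon^T$ independently across $i$ as follows.

- If $i$ is exposed, draw $\epsilon_i^T$ afresh from $F(\cdot\mid z_i,g_i^T,p^T)$.
- If $i$ is unexposed, let $t_i\le Cd_n$ be the probability that a new individual with covariate $z_i$ is exposed, given that this individual chooses $g_i^T$ at $p^T$. With probability $1-t_i$, keep $\epsilon_i^T=\epsilon_i$. Otherwise draw $\epsilon_i^T$ from the law of the error given $z_i$, that choice, and exposure.

In the second case the mixture is again $F(\cdot\mid z_i,g_i^T,p^T)$. So, given $\mathcal H_T$, the $\epsilon_i^T$ are independent with these laws.

*Step 4: assembly.* Set $\epsilon^\circ=\epsilon^T$ on $E_T\cap E_2$, and $\epsilon^\circ=\epsilon$ outside $E_2$. By (a) and $\sum_it_i\le C\log n$, part (ii) holds.

For measurable $0\le f\le1$, let $\bar f(O)$ be the integral of $f(O,\cdot)$ against $\prod_iF(\cdot\mid z_i,g_i,p_n)$. By (S.1) and Step 3, uniformly in $f$,
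$$\mathbb Ef(O,\epsilon^\circ)=\sum_T\mathbb E[1_{E_T}f(O^T,\epsilon^T)]+o(1)=\sum_T\mathbb E[1_{E_T}\bar f(O^T)]+o(1)=\mathbb E\bar f(O)+o(1).$$
Thus the expected total variation distance between the law of $\epsilon^\circ$ given $O$ and the product law tends to zero. A maximal coupling conditional on $O$ makes the two laws equal, while changing $\epsilon^\circ$ with probability $o(1)$.

Finally, $p_n$ and $\epsilon^\circ$ are built from $\psi$, the $\omega_i$, and independent draws. By Assumption 1, conditioning also on $w$ leaves the law of $\epsilon^\circ$ unchanged. ∎

**Proof of Proposition 4.1.** (i) Let $\mathsf a=\operatorname{diag}(a_l)$ and $Y=\mathsf a^{1/2}R$. The nonnegative matrix $\mathsf aRR'$ has unit row sums and is similar to $YY'$, so $\|Y\|_{\rm op}=1$. Since $0\le A\le Y'Y$ entrywise, $\|A\|_{\rm op}\le1$.

From $R=I+rR|w|$ we obtain
$$Y'Y-\mathsf a=r\,\mathsf a^{1/2}Y|w|+r|w|'Y'Y.$$
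The right side has Frobenius norm at most $2\|w\|$, and $A$ is its off-diagonal part.

(ii) Let $v=(I-tw)^{-1}e_j$, so that $v=e_j+twv$. For $i\ne j$ we have $|v_i|\le|t|\|v\|_\infty$, and hence $\|v\|_\infty=|v_j|$. It follows that $|v_j-1|\le|v_j|$, which means $v_j\ge1/2$.

Let $W$ be $w$ with row and column $j$ deleted. Let $b=(w_{ij})_{i\ne j}$ and $f=(Q(t)_{ij})_{i\ne j}$. Since $Q(t)e_j=wv$ and $v_i=tf_i$ for $i\neq j$, we have $f=v_jb+tWf$. Thus
$$f=v_j\sum_{s\ge0}t^sW^sb.$$

Fix $l$, and let $u=(R_{li})_{i\ne j}$ be a row vector. The identity $rRw=R-I$ gives $ruW\le u$. The numbers $m_s=r^suW^sb$ are therefore nonnegative and nonincreasing, and
$$uf=v_j\sum_{s\ge0}(t/r)^sm_s\ge\tfrac12(1-|t|/r)\,m_0.$$
For $t\ge0$ this inequality holds because all terms are nonnegative. For $t<0$ the series alternates with nonincreasing terms, so it is at least $m_0-(|t|/r)m_1$.

Multiplying by $a_lR_{lj}$ and summing over $l$ gives
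$$(AQ(t))_{jj}\ge\tfrac12(1-|t|/r)\sum_l\sum_{i\ne j}a_lR_{lj}R_{li}w_{ij}.$$
Keep only the terms with $l=i$, and use $R_{ii}\ge1$ and $R_{ij}\ge rw_{ij}$. ∎

**Lemma S.1 (Cutoffs).** *(i) Under Assumptions 2 and 3, with probability approaching one, the full groups in every stable matching are those in $\mathcal G_1$. Their cutoffs equal $p^*+O_p(n^{-1/2})$ uniformly over stable matchings, and $\#\{i:g_i\ne g_i^*\}=O_p(\sqrt n)$.*

*(ii) If Assumption 7 also holds, then $\zeta_n=n^{-1/2}\sum_i\phi_i^\dagger+o_p(1)\to_dN(0,V_\theta)$.*

*Proof.* (i) We use the following monotonicity. If cutoffs weakly fall on a set of groups $S$ and weakly rise elsewhere, then everyone who chose a group in $S$ still does.

Let $p^\pm=p^*\mp Mn^{-1/2}\dot D^{-1}\mathbf 1$. Then $D_g(p^\pm)=s_g\mp Mn^{-1/2}+o(n^{-1/2})$ on $\mathcal G_1$. By Chebyshev's inequality, with probability at least $1-C/M^2-o(1)$,
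$$N_g(p^+)<n_g\ \text{ for all }g\in\mathcal G,\qquad N_g(p^-)>n_g\ \text{ for all }g\in\mathcal G_1.$$

On this event, let $p$ be the cutoffs of any stable matching. If $S=\{g\in\mathcal G:p_g>p_g^+\}$ were nonempty, its groups would be full, and monotonicity would give
$$\sum_Sn_g\le\sum_SN_g(p^+)<\sum_Sn_g.$$
If $S=\{g:p_g<p_g^-\}$ were nonempty, monotonicity would give
$$\sum_Sn_g\ge\sum_SN_g(p)\ge\sum_SN_g(p^-)>\sum_Sn_g.$$
Hence $p^-\le p\le p^+$. Moreover, $g_i\ne g_i^*$ requires some $v_{ig}$ to lie within $CMn^{-1/2}$ of $p_g^*$. The expected number of such individuals is $O(M\sqrt n)$.

(ii) Let $f(z_i,g_i^*)$ be square integrable. Since $\chi_g\ge c$, so is $f(z_i,g)$ for each $g$. Summing over the possible choice sets writes $f(z_i,g_i(p))$ as a finite sum of fixed square-integrable functions times indicators of orthants in $(v_{ig})_g$. This class is therefore Donsker, and it is $L_2$-continuous in $p$. Asymptotic equicontinuity (van der Vaart, 1998, Lemma 19.24) and Assumption 3(ii) give
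$$\frac1n\sum_if(z_i,g_i)=\frac1n\sum_if(z_i,g_i^*)+\frac{\partial\,\mathbb Ef(z_i,g_i(p^*))}{\partial p'}(p_n-p^*)+o_p(n^{-1/2}).$$
For the membership indicators, market clearing then yields
$$p_n-p^*=-\dot D^{-1}\frac1n\sum_i(\ell_i-D(p^*))+o_p(n^{-1/2}).$$
Now take $f=\phi$ and subtract $\theta_n-\theta_0$. ∎

### S.A.2 Proofs in Section 5

The theorems rest on Lemma S.1 and on the lemmas below, all of which maintain Assumptions 1–9.

| Result | Referring to |
|---|---|
| Theorem 5.1 | Lemmas S.1–S.6 |
| Theorem 5.2 | Theorem 5.1, Lemma S.7 |
| Theorem 5.3 | Theorem 5.1, Lemmas S.2–S.4 |

**Proof of Theorem 5.1.** Let $J^\circ=-n^{-1}\partial m(\gamma_0)/\partial\gamma'$. By Lemma S.3,
$$J^\circ=\frac{X'\Pi X+(X_1'A_H\epsilon)e_1e_1'}n=J_n+o_p(1),\qquad\frac{m(\gamma_0)}{\sqrt n}=S_n-\Gamma_n\zeta_n+o_p(1)=O_p(1).$$

The function $\Psi$ is obtained by eliminating the last $d_X-1$ equations of (5.1), which are linear. Partitioning $m$ and $J^\circ$ accordingly,
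$$\Psi(\gamma_1)=m_1(\gamma_0)-J^\circ_{12}(J^\circ_{22})^{-1}m_2(\gamma_0),\qquad-\Psi'(\gamma_1)/n=J^\circ_{11}-J^\circ_{12}(J^\circ_{22})^{-1}J^\circ_{21}.$$
By Lemma S.4, the first quantity is $O_p(\sqrt n)$, and the second is positive and bounded away from zero in probability. Also $|\Psi''|\le\|X_1\|^2=O_p(n)$.

With probability approaching one, $\Psi$ therefore has a root within $O_p(n^{-1/2})$ of $\gamma_1$ at which $\Psi'<0$. A quadratic has at most one such root, so this root is $\hat\gamma_1$. The linear equations then give $\hat\gamma-\gamma_0=O_p(n^{-1/2})$.

The quadratic term in the expansion of $m(\hat\gamma)=0$ around $\gamma_0$ is $O_p(1)$. Hence
$$\sqrt n(\hat\gamma-\gamma_0)=J_n^{-1}(V_n^{1/2}U_n-\Gamma_n\zeta_n)+o_p(1),\qquad U_n=V_n^{-1/2}S_n. \tag{S.2}$$

By tightness, every subsequence has a further subsequence along which $(\Xi_n,\zeta_n,U_n)$ converges in law to some $(\Xi,\zeta,U)$, with $\Xi=(J,V,\Gamma)$. The matrices $J$ and $V$ are positive definite, and $\zeta\sim N(0,V_\theta)$. Since $(\Xi_n,\zeta_n)$ is $\mathcal F$-measurable, Lemma S.5 shows that $U\sim N(0,I)$ is independent of $(\Xi,\zeta)$.

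Write $\zeta=V_\theta^{1/2}U^\dagger$, where $U^\dagger$ is standard normal on the range of $V_\theta$. Let $Y=(V^{1/2},-\Gamma V_\theta^{1/2})$, and let $u$ stack $U$ and $U^\dagger$. By Lemma S.6, the Wald statistic converges in law to
$$u'Y'(YY')^{-1}Yu\le\|u\|^2.$$
The right side is chi-squared with at most $d_X+d_\theta$ degrees of freedom. ∎

**Proof of Theorem 5.2.** By Lemma S.7, $\Xi$, $\zeta$ and $U$ are mutually independent in each of the limits above. Conditional on $\Xi$,
$$V^{1/2}U-\Gamma\zeta\sim N(0,V+\Gamma V_\theta\Gamma').$$
By (S.2) and Lemma S.6, the studentized vector and the $t$-ratios have standard normal limits along every such subsequence. ∎

**Proof of Theorem 5.3.** Since $M_B=\Pi+M_H$ and $M_HX_2=0$, Lemma S.3 gives
$$X'M_B\epsilon=\bar X'M_B\nu-\sqrt n\,\Gamma_n\zeta_n+e_1\nu'Q\nu+o_p(\sqrt n).$$
Moreover, $\nu'Q\nu=\operatorname{tr}(Q\Sigma)+O_p(\|Q\|)$ and $\|Q\|^2\le Cn$. This proves the first claim.

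Now let $\|w\|_\infty=o_p(n^{-1/2})$. Then $|\operatorname{tr}(Q\Sigma)|\le Cn\|w\|_\infty=o_p(\sqrt n)$ and $\|w\|^2\le n\|w\|_\infty=o_p(n)$. By Proposition 4.1(i) and Lemma S.2(ii), both $\|A\|$ and $\|Q\|$ are $o_p(\sqrt n)$.

It follows that $\nu'Q\nu$, $\nu'A\nu$ and $\|X-\bar X\|$ are $o_p(\sqrt n)$, and that $X'M_BX/n=J_n+o_p(1)$. Thus $\hat\gamma^{\rm ols}$ also satisfies (S.2). ∎

**Lemma S.2 (Basic bounds).**

*(i) $\mathbb E[\nu_i^8\mid\mathcal F]\le C$ and $\sigma_i^2\ge c$. The variance of $F(\cdot\mid z,g,p)$ is continuous at $p^*$, uniformly in $(z,g)$. Also $\|\rho\|_1=O_p(n^{1/8}\log n)$ and $\|\rho\|^2=O_p(\kappa_n)$.*

*(ii) $\|\bar X\|_\infty\le C$, $\|Q\|_{\rm op}^2\le C\bar k$, and $\|Q\|^2\le C\min\{n,(\sum_jk_j^2)^{1/2}\|w\|\}$. Also $\bar k^{1/2}\kappa_n=o_p(\sqrt n)$ and $\|X_1\|^2=O_p(n)$.*

*(iii) $\|B'B/n-I\|_{\rm op}=o_p(1)$, $\max_i(P_B)_{ii}=o_p(n^{-1/2})$, and $\max_i\|h_i\|=o_p(n^{1/4})$.*

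*(iv) $\|\Delta\|^2+\|M_H\mu\|^2=O_p(K)$.*

*Proof.* (i) Since $\chi_g\ge c$, each $F(\cdot\mid z,g,p)$ is at most $C$ times the law of $\epsilon_i$. This bounds its moments. Because $\epsilon_i$ has a density, it also shows that intervals of a small fixed length have $F$-probability at most $1/2$, which bounds the variance from below.

Continuity follows from the Cauchy–Schwarz inequality and $\Pr(g_i(p)\ne g_i^*\mid z_i)\le C\|p-p^*\|$. The eighth moments give $\|\rho\|_\infty=O_p(n^{1/8})$, and $\rho$ has $O_p(\log n)$ nonzero entries.

(ii) Entrywise, $|(I-\gamma_1w)^{-1}|\le R$ and $|Q|\le R/r$. The row sums of $R$ are at most $1/(1-r)$, and its column sums are the $k_j$. This gives the bounds on $\|\bar X\|_\infty$ and $\|Q\|_{\rm op}$, and $\|Q\|^2\le Cn$.

Apply the Cauchy–Schwarz inequality to each row of $Q=(I-\gamma_1w)^{-1}w$. Since $\|w_j\|\le1$,
$$\|Q\|^2\le C\sum_jk_j\|w_j\|^2\le C\Big(\sum_jk_j^2\Big)^{1/2}\|w\|.$$
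The rate for $\bar k^{1/2}\kappa_n$ follows from Assumption 8(ii) and $\bar k=O_p(n^{1/q})$ with $q>2$. The bound on $X_1$ follows from (4.1).

(iii) Let $B^*$ have the i.i.d. rows $b_{\theta_0}(z_i,g_i^*)'$. Then $\mathbb E\|B^{*\prime}B^*/n-I\|^2\le\varrho_0^4/n\to0$. By Lemma S.1,
$$\|B-B^*\|^2=O_p(\sqrt n\,\varrho_0^2+\varrho_1^2)=o_p(n).$$
The first claim follows, and hence $\max_i(P_B)_{ii}=O_p(\varrho_0^2/n)$. Finally, $\|h_i\|\le C+(P_B)_{ii}^{1/2}\|\bar X\|$.

(iv) By the mean value theorem, uniformly over entries,
$$\Delta=\alpha-\dot\Lambda(\hat\theta-\theta_n)+o_p(n^{-1/2}). \tag{S.3}$$
Thus $\|\Delta\|_\infty=O_p(\sqrt{K/n})$. The vector $f=wx\gamma_2+x\gamma_3+B\beta$ lies in the span of $Z$ and has $\|f\|_\infty=O_p(1)$. The vector $\sum_{s<L}\gamma_1^sw^{s+1}f$ lies in the span of $H$. It differs from $\mu=Q(f+\Delta)$ by $O_p(r^L+\sqrt{K/n})$ uniformly over entries. ∎

**Lemma S.3 (Expansions).** *We have $\|\Pi X-M_B\bar X\|^2=O_p(\bar k\kappa_n)$ and $\|M_B\epsilon-\nu\|^2=O_p(\kappa_n)$. Up to errors that are $o_p(\sqrt n)$,*
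$$X'\Pi\epsilon=\bar X'M_B\nu-\sqrt n\,\Gamma_n\zeta_n,\qquad\epsilon'A_H\epsilon=\nu'A\nu,\qquad X_1'M_H\epsilon=\nu'Q\nu.$$
*Moreover, $X_1'A_H\epsilon=\operatorname{tr}(AQ\Sigma)+O_p(\sqrt n)$.*

*Proof.* Call a matrix *bounded* if it is $\mathcal F$-measurable with spectral norm $O_p(1)$. Call a vector *negligible* if it has the form
$$v=Y_0\nu+Y_1\rho+v_0,$$
where $Y_0$ and $Y_1$ are bounded, $Y_0$ has rank $O(K\log n)$, and $v_0$ is $\mathcal F$-measurable with $\|v_0\|^2=O_p(\kappa_n)$. Multiplication by a bounded matrix preserves negligibility. We claim that, for negligible $v$ and bounded $Y$,
$$\|v\|^2=O_p(\kappa_n),\qquad v'Y\nu=O_p(\kappa_n). \tag{S.4}$$

It suffices to take $Y=I$. For an $\mathcal F$-measurable projection $P$, we have $\mathbb E[\|P\nu\|^2\mid\mathcal F]\le C\operatorname{rank}P$. Applying this to the row and column spaces of $Y_0$ bounds $\|Y_0\nu\|^2$ and $\nu'Y_0\nu$. Next, $v_0'\nu=O_p(\|v_0\|)$.

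By the Marcinkiewicz–Zygmund inequality, each entry of $Y_1'\nu$ has conditional eighth moment at most $C\|Y_1\|_{\rm op}^8$. Hence
$$|\rho'Y_1'\nu|\le\|\rho\|_1\|Y_1'\nu\|_\infty=O_p(n^{1/4}\log n).$$
Together with $\|\rho\|^2=O_p(\kappa_n)$, this proves (S.4).

The matrix $H$ has rank $O(K\log n)$. By Lemma S.2, the vectors
$$M_B\epsilon-\nu=-P_B\nu+M_B\rho+M_B\Delta,\qquad M_H\epsilon-\nu=-P_H\nu+M_H\rho+M_H\Delta$$
are negligible. After division by $\bar k^{1/2}$, so are
$$M_HX_1-Q\nu=-P_HQ\nu+M_HQ\rho+M_H\mu,\qquad\Pi X_1-M_B\mu=\Pi Q\nu+\Pi Q\rho-M_H\mu.$$
Since $\Pi X_2=M_BX_2$, the two norm bounds follow.

Now expand the products and apply (S.4), noting that $A$ and $Q/\bar k^{1/2}$ are bounded. Up to errors $O_p(\bar k^{1/2}\kappa_n)=o_p(\sqrt n)$,
$$X'\Pi\epsilon=(\Pi X)'M_B\epsilon=\bar X'M_B\epsilon,\qquad\epsilon'A_H\epsilon=\nu'A\nu,$$
$$X_1'M_H\epsilon=\nu'Q\nu,\qquad X_1'A_H\epsilon=\nu'AQ\nu.$$

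We have $\bar X'M_B\epsilon=\bar X'M_B(\nu+\Delta+\rho)$. The term in $\rho$ is at most $\max_i\|h_i\|\,\|\rho\|_1=o_p(\sqrt n)$. By (S.3) and Assumption 8(iii), the term in $\Delta$ is $-\sqrt n\,\Gamma_n\zeta_n+o_p(\sqrt n)$.

Finally, $\operatorname{Var}(\nu'Y\nu\mid\mathcal F)\le C\|Y\|^2$ for every $\mathcal F$-measurable $Y$, and $\|AQ\|^2\le Cn$. ∎

**Lemma S.4 (Nondegeneracy).** *$\Xi_n=O_p(1)$, and the smallest eigenvalues of $J_n$ and $V_n$ are positive and bounded away from zero in probability.*

*Proof.* The upper bounds follow from Proposition 4.1(i) and Lemma S.2. Put
$$\bar M=\bar X'M_B\bar X/n,\qquad f_n=\|w\|^2/n,\qquad\tau_n=\operatorname{tr}(AQ\Sigma)/n.$$
By Lemma S.2 and the conditional Markov inequality, $\|X_1-\mu\|^2/n\le O_p(1)f_n^{1/2}+o_p(1)$. Thus, uniformly over unit vectors $u$,
$$u'X'M_BXu/n\le2u'\bar Mu+O_p(1)u_1^2f_n^{1/2}+o_p(1). \tag{S.5}$$
We also have $|\tau_n|\le C\|A\|/\sqrt n\le Cf_n^{1/2}$. In case (b) of Assumption 9(ii), $f_n=o_p(1)$. The claim for $J_n=\bar M+\tau_ne_1e_1'$ then follows from (S.5) and Assumption 6.

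In case (a), $\sum_{j\ne i}w_{ij}^2\ge\|w_i\|^2/2$. Proposition 4.1(ii), the Cauchy–Schwarz inequality, and the identity $\sum_ia_i^{-1}=\sum_jk_j^2$ give
$$n\tau_n\ge c\sum_ia_i\|w_i\|^2\ge\frac{c\|w\|^4}{\sum_i\|w_i\|^2/a_i}\ge\frac{c\|w\|^4}{\sum_jk_j^2}.$$
So $\tau_n\ge0$ and $f_n^2\le O_p(1)\tau_n$. Since $u_1^2f_n^{1/2}\le(u_1^2f_n^2)^{1/4}$, the right side of (S.5) is at most
$$2u'J_nu+O_p(1)(u'J_nu)^{1/4}+o_p(1).$$
Assumption 6 again gives the claim for $J_n$.

In both cases $u'V_nu\ge c(u'\bar Mu+u_1^2\|A\|^2/n)$. Hence $u'J_nu\le C\{u'V_nu+(u'V_nu)^{1/2}\}$, which gives the claim for $V_n$. ∎

**Lemma S.5 (Conditional CLT).** *Conditional on $\mathcal F$, the law of $V_n^{-1/2}S_n$ converges weakly to $N(0,I)$ in probability.*

*Proof.* We use the bound of Heyde and Brown (1970). For martingale differences $m_i$ with $\sum_i\mathbb Em_i^2=1$, the Kolmogorov distance between $\sum_im_i$ and $N(0,1)$ is at most
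$$C\Big(\sum_i\mathbb Em_i^4+\operatorname{Var}\sum_i\mathbb E[m_i^2\mid\text{past}]\Big)^{1/5}.$$

Fix a unit vector $u$, and let $t=V_n^{-1/2}u=O_p(1)$. Let $A^-$ be the lower triangular part of $A$. Since $0\le A^-\le A$ entrywise, $\|A^-\|_{\rm op}\le1$. Put $f=M_B\bar Xt$ and $v=f+t_1A^-\nu$. Then $t'S_n=\sum_im_i$, where $m_i=n^{-1/2}v_i\nu_i$ is a martingale difference sequence conditional on $\mathcal F$.

The rows of $A^-$ have norm at most one. By Lemma S.2(iii),
$$\sum_i\mathbb E[m_i^4\mid\mathcal F]\le Cn^{-2}\Big(\sum_if_i^4+nt_1^4\Big)=o_p(1).$$
The sum of conditional variances is $v'\Sigma v/n$. Its variance given $\mathcal F$ is at most
$$Cn^{-2}\big(t_1^2\|A^{-\prime}\Sigma f\|^2+t_1^4\|A^{-\prime}\Sigma A^-\|^2\big)=O_p(1/n).$$
The Cramér–Wold device completes the proof. ∎

**Lemma S.6 (Variance estimation).** *$(\hat J,\hat V,\hat\Gamma)-\Xi_n=o_p(1)$.*

*Proof.* The first part of the proof of Theorem 5.1 does not use this lemma, so $\hat\gamma-\gamma_0=O_p(n^{-1/2})$. By Lemma S.3, $\hat J=J_n+o_p(1)$ and $\|\hat\nu-\nu\|^2=O_p(\kappa_n)$. It follows that $\|\hat\nu\|_\infty^2+\|\nu\|_\infty^2=O_p(\kappa_n)$.

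Let $\hat h_i'$ be the rows of $\Pi X$. Then
$$\sum_i\|\hat h_i\hat\nu_i-h_i\nu_i\|^2\le2\|\hat\nu\|_\infty^2\sum_i\|\hat h_i-h_i\|^2+2\max_i\|h_i\|^2\|\hat\nu-\nu\|^2.$$
This is $O_p(\bar k\kappa_n^2)+o_p(\sqrt n\,\kappa_n)=o_p(n)$. Each entry of $n^{-1}\sum_ih_ih_i'(\nu_i^2-\sigma_i^2)$ has conditional variance at most $Cn^{-2}\sum_i\|h_i\|^4=o_p(1)$. This handles the first term of $\hat V$.

For the second term, the symmetric matrix $(A_{ij}^2)$ has row sums at most one, and hence spectral norm at most one. Also $\sum_i(\hat\nu_i^2-\nu_i^2)^2=O_p(\kappa_n^2)=o_p(n)$. Therefore
$$\operatorname{tr}(A\hat\Sigma A\hat\Sigma)=\sum_{i,j}A_{ij}^2\nu_i^2\nu_j^2+o_p(n).$$
The last sum has conditional mean $\operatorname{tr}(A\Sigma A\Sigma)$ and conditional variance at most $Cn$.

Finally, $\|P_B\rho\|\le\|\rho\|_1\max_i(P_B)_{ii}^{1/2}=o_p(1)$, so
$$\|B(\hat\beta-\beta)\|\le\|P_B\nu\|+\|\Delta\|+O_p(1)=O_p(\sqrt K).$$
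By Assumption 8, $\|\hat\Lambda-\dot\Lambda\|_\infty=O_p(\varrho_1\sqrt{K/n})+o_p(1)=o_p(1)$. The claim for $\hat\Gamma$ follows. ∎

**Lemma S.7 (Asymptotic independence).** *Under Assumption 10, $\Xi$ and $\zeta$ are independent in every joint subsequential limit of $(\Xi_n,\zeta_n)$.*

*Proof.* Case (a) is immediate. For case (b) we use Marton's (1986) coupling; see Boucheron, Lugosi and Massart (2013, Chapter 8). It states that a product measure $P$ on $n$ coordinates and its conditional version $P(\cdot\mid E)$ can be coupled so that the expected number of differing coordinates is at most $\{(n/2)\log(1/P(E))\}^{1/2}$.

*Step 1: two coupled markets.* Let $E$ be the event that $n^{-1/2}\sum_i\phi_i^\dagger$ lies in a fixed continuity set of $N(0,V_\theta)$ of positive probability. Couple the population $(x_i,z_i,\omega_i)_{i\le n}$ with a second population conditioned on $E$, which we mark by tildes. Generate a matching and a network in each, coupling the networks to minimize $\mathbb E\|w-\tilde w\|_1$ given the profiles.

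The law of the second market has a bounded density with respect to that of the first. All earlier $O_p$ and $o_p$ statements therefore hold in both. By the coupling and Lemma S.1(i), the profiles differ only on a set $\mathcal I$ of size $O_p(\sqrt n)$. Hence $\|w-\tilde w\|_1=o_p(n)$.

It suffices to prove $\Xi_n-\tilde\Xi_n=o_p(1)$, because conditioning on $E$ then does not affect the limit law of $\Xi_n$. For arrays with bounded entries, write $v\approx\tilde v$ if $\|v-\tilde v\|_1=o_p(n)$. This implies $\|v-\tilde v\|^2=o_p(n)$. For vectors it also implies, by the Cauchy–Schwarz inequality,
$$\sum_j(k_j+\tilde k_j)|v_j-\tilde v_j|=o_p(n). \tag{S.6}$$

*Step 2: linear terms.* The resolvent identities are
$$R-\tilde R=rR(|w|-|\tilde w|)\tilde R,\qquad Q-\tilde Q=(I-\gamma_1w)^{-1}(w-\tilde w)(I-\gamma_1\tilde w)^{-1}.$$
They bound both $\|R-\tilde R\|_1$ and $\|Q-\tilde Q\|_1$ by $C\sum_jk_j\|w_j-\tilde w_j\|_1$, which is $o_p(n)$ as in (S.6).

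Outside $\mathcal I$, the entries of $\boldsymbol\lambda$, $\dot\Lambda$ and $\Sigma$ differ from their counterparts by $o_p(1)$, uniformly. Applying (S.6) first to $wx$ and then to $\mu$ gives $\bar X\approx\tilde{\bar X}$.

As in Lemma S.2(iii), $\|B-\tilde B\|^2=o_p(n)$, and both normalized Gram matrices converge to $I$. Hence $\|P_B-P_{\tilde B}\|_{\rm op}=o_p(1)$ and $\sum_i\|h_i-\tilde h_i\|^2=o_p(n)$. Lemma S.2(iii) also gives $\sum_{i\in\mathcal I}\|h_i\|^2=o_p(n)$. It follows that $\Gamma_n$, $n^{-1}\sum_ih_ih_i'$ and $n^{-1}\sum_i\sigma_i^2h_ih_i'$ agree across the two markets up to $o_p(1)$.

*Step 3: trace terms.* Let $d_j=\sum_l|R_{lj}-\tilde R_{lj}|$. Then $d_j\le k_j+\tilde k_j$, $|k_j-\tilde k_j|\le d_j$, and $\sum_jd_j=o_p(n)$. Since $a_l,\tilde a_l\le1$, for every $M$,
$$\sum_l|a_l-\tilde a_l|\le\sum_l|a_l^{-1}-\tilde a_l^{-1}|\le\sum_jd_j(k_j+\tilde k_j)\le M\sum_jd_j+M^{2-q}\sum_j(k_j+\tilde k_j)^q.$$
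Because $q>2$, the left side is $o_p(n)$. By (4.2),
$$\|A-\tilde A\|_1\le C\Big(\sum_l|a_l-\tilde a_l|+\|R-\tilde R\|_1\Big)=o_p(n).$$

The rows of $A$ have norm at most one, so $\|(\Sigma-\tilde\Sigma)A\|^2\le\sum_i(\sigma_i^2-\tilde\sigma_i^2)^2=o_p(n)$. Thus $\Sigma A$ and $Q$ have norms $O(\sqrt n)$ and differ from their counterparts by $o_p(\sqrt n)$. The traces $\operatorname{tr}(\Sigma AQ)$ and $\operatorname{tr}(\Sigma A\Sigma A)$ therefore agree across the two markets up to $o_p(n)$. ∎

## S.B Examples of the Adjacency Matrix

We check Assumptions 9 and 10(b) in several designs. Take $\mathcal S_n$ to be the profiles in which every group has at least $cn$ members. All weights below are nonnegative and satisfy Assumption 9(ii)(a), and all network shocks are independent of the market.

**Example S.1 (Group averages).** Whether or not the average includes oneself, $w$ is symmetric and stochastic, so $k_j=1/(1-r)$. Changing $M\sqrt n$ individuals changes every other row by $O(n^{-1/2})$ in $\ell_1$ norm. Hence $\|w-\tilde w\|_1=O(\sqrt n)$.

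**Example S.2 (Classrooms).** List each group in uniformly random order and cut the list into classes of a fixed size $m\ge2$, with the last class absorbing the remainder. Within each class, let the network be any function of its members and of independent class-level shocks, with equal weights on one's peers. This covers class averages and equilibria of directed or undirected link formation games. Then $k_j\le2m/(1-r)$.

To add a member to a group, append the newcomer to the list and swap that position with a uniformly chosen one. This keeps the order uniform and alters at most three classes. Removal is the reverse coupling. Using the same shocks in unaltered classes gives $\|w-\tilde w\|_1=O(\sqrt n)$.

**Example S.3 (Dyadic networks of any density).** Groupmates $i$ and $j$ are linked if $\upsilon_{ij}\le\varsigma_nf_{ij}$. The $\upsilon_{ij}=\upsilon_{ji}$ are independent uniform variables, and $c/n\le\varsigma_n\le1$. The number $f_{ij}\in[c,1]$ is a symmetric function of the two individuals' characteristics and i.i.d. individual effects. Let $w$ be the row-normalized adjacency matrix, with zero rows for isolated individuals, for whom $k_j=1$.

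Writing $\deg_j$ for the degree, we have $\deg_iR_{ij}=\deg_jR_{ji}$. For nonisolated individuals this gives
$$k_j=\deg_j\sum_iR_{ji}/\deg_i. \tag{S.7}$$
By the Cauchy–Schwarz and Jensen inequalities, with sums over nonisolated individuals,
$$\sum_jk_j^3\le C\Big(\sum_j\deg_j^5\Big)^{1/2}\Big(\sum_j\deg_j\sum_iR_{ji}\deg_i^{-6}\Big)^{1/2}\le C\Big(\sum_j\deg_j^5\Big)^{1/2}\Big(\sum_j\deg_j^{-5}\Big)^{1/2}.$$
Binomial moment bounds show that the last two sums are $O_p(n(n\varsigma_n)^5)$ and $O_p(n(n\varsigma_n)^{-5})$. Thus Assumption 9(i) holds with $q=3$.

For Assumption 10(b), use the same shocks and individual effects under two profiles that differ on $\mathcal I$. For $i\notin\mathcal I$, let $m_i$ count the links of $i$ outside $\mathcal I$, and let $b_i$ count the $j\in\mathcal I$ with $\upsilon_{ij}\le\varsigma_n$. These counts are independent, and $\|w_i-\tilde w_i\|_1\le4b_i/(1+m_i)$. The mean of this bound is at most $C|\mathcal I|\varsigma_n/(n\varsigma_n)=O(n^{-1/2})$. Hence $\mathbb E\|w-\tilde w\|_1=O(\sqrt n)$.

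**Example S.4 (Sparse strategic networks).** Suppose that undirected links can form only between pairs with $\upsilon_{ij}\le C/n$. Among these pairs, let the network be any equilibrium of any game, subject only to Assumption 1. By (S.7), $k_j\le1+\deg_j/(1-r)$, and the degrees are dominated by binomial variables with bounded mean. Assumption 9 therefore holds, and Theorem 5.1 applies whatever the strength of the strategic interactions. Theorem 5.2 applies to those games that also satisfy Assumption 10.
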